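# Performance Guarantees of Analysis Thresholding: A Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the co-sparse analysis model a signal is orthogonal to many rows of a dictionary $\Omega$, and the thresholding algorithm tries to identify these rows from a noisy observation. Peleg and Elad stated a lower bound on its probability of success in terms of the co-sparsity and the Restricted Orthogonal Projection Property (ROPP). We show that this theorem is false as stated, so it cannot be proved at full strength. It is true whenever the probability it promises is at least $1/e$, and we prove this in a few lines with no correlation inequality. We then derive a replacement that holds for all parameters. It implies the original bound whenever that bound is at least $0.05$. Our counterexample shows that the dependence of the replacement on the co-sparsity is essentially optimal.

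## I. Introduction

Sparsity-based signal models describe a signal by a low-dimensional subspace chosen from a large family. The synthesis model specifies this subspace by atoms that span it, and the analysis model [1] by atoms that are orthogonal to it. In the latter case denoising amounts to finding these atoms, called the co-support. The simplest method is thresholding, which selects the atoms least correlated with the observation.

Peleg and Elad [2] studied this method for Gaussian signals in Gaussian noise. Their main result, [2, Theorem 2], bounds the probability of exact recovery from below by an explicit quantity $B(\beta)$. Their argument passes through a deterministic recovery condition, a guarantee for fixed signals based on Šidák's inequality, and a second product inequality for the smallest nonzero analysis coefficient. This last inequality is invalid.

Our goal is a simple and correct proof. This goal cannot be met for the full statement, because the theorem itself fails. We establish the following.

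- If $B(\beta)\ge 1/e$, the stated bound follows by conditioning on the noise and taking a union bound (Theorem 1).
- A modified bound holds without restriction (Theorem 2). It implies the stated one if $B(\beta)\ge0.05$, or if at most four rows lie outside the co-support (Corollary 1).
- There are instances with $B(\beta)>4\cdot10^{-5}$ and success probability below $2.1\cdot10^{-5}$. At smaller values of $B(\beta)$, the stated bound can fail by an arbitrarily large factor (Theorem 3).

Section II describes the model, the algorithm and the statement under study. Section III proves the guarantees and then constructs the counterexample. Section IV relates the arguments to earlier work, and Section V lists what remains open.

## II. The Analysis Model and Thresholding

### A. The Signal Model

Let $\Omega\in\mathbb R^{p\times d}$ have unit-norm rows $\mathbf w_j^T$. The co-support of a signal is the set of rows orthogonal to it. Fix a co-support $\Lambda$ of size $\ell$ and rank $d-r$, and let $\mathbf P_\Lambda=\mathbf I-\Omega_\Lambda^\dagger\Omega_\Lambda$. We observe

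$$\mathbf y=\mathbf x+\mathbf e,\qquad \mathbf x=\mathbf P_\Lambda\mathbf u,$$

where $\mathbf u\sim N(0,\sigma_u^2\mathbf I)$ and $\mathbf e\sim N(0,\sigma^2\mathbf I)$ are independent. The ROPP constant of $\Omega$ is

$$\alpha_r=\min_{\Lambda',\ j\notin\Lambda'}\|\mathbf P_{\Lambda'}\mathbf w_j\|_2,$$

where $\Lambda'$ runs over all co-supports of rank $d-r$. We abbreviate

$$k=d-r,\qquad m=p-\ell,\qquad s=\frac{\sigma}{\alpha_r\sigma_u},\qquad \kappa=\sqrt{2/\pi}.$$

We assume $k,m\ge1$, since recovery is certain otherwise. Throughout, $Z$ is a standard Gaussian variable and $Q(t)=\Pr\{Z>t\}$.

### B. The Thresholding Algorithm

The algorithm collects rows in increasing order of $|\mathbf w_j^T\mathbf y|$ until they have rank $k$. It projects $\mathbf y$ onto their orthogonal complement and returns the co-support $\hat\Lambda$ of the projection. As in the analysis of [2], the numerical tolerance in this last step is treated as an exact test for zero. We write $P_S=\Pr\{\hat\Lambda=\Lambda\}$.

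Choose $k$ linearly independent rows $\widetilde\Lambda\subseteq\Lambda$ and put

$$M=\max_{i\in\widetilde\Lambda}|\mathbf w_i^T\mathbf y|/\sigma=\max_{i\in\widetilde\Lambda}|\mathbf w_i^T\mathbf e|/\sigma .$$

Note that $M$ depends on the noise alone. Up to a null event, the algorithm succeeds if

$$|\mathbf w_j^T\mathbf y|>\sigma M\quad\text{for all }j\notin\Lambda. \tag{1}$$

Indeed, it then reaches rank $k$ before meeting a row outside $\Lambda$. Its projection is therefore $\mathbf P_\Lambda\mathbf y$, whose co-support is almost surely $\Lambda$.

### C. The Claimed Guarantee

Let

$$g(\beta)=\max\Big\{0,\ 1-\frac{2\kappa}{\beta}e^{-\beta^2/8}\Big\},\qquad B(\beta)=g(\beta)^{m+k}\,[2Q(\beta s)]^m .$$

Theorem 2 of [2] asserts that for every $\beta>0$,

$$P_S\ge B(\beta). \tag{2}$$

To compare our bounds with (2) we use

$$2Q(t)\le e^{-\kappa t}\qquad(t\ge0). \tag{3}$$

This holds because $e^{-\kappa t}-2Q(t)$ vanishes at $0$ and at infinity, and its derivative $\kappa(e^{-t^2/2}-e^{-\kappa t})$ is first positive and then negative.

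## III. Theoretical Study of the Success Probability

We start with the short proof and with the guarantee for all parameters. We then construct a family of dictionaries and use it to revisit (2).

### A. Theoretical Guarantees

**Theorem 1.** *For every $\beta>0$,*

$$1-P_S\le\kappa ms\Big(\frac\beta2+k\kappa e^{-\beta^2/8}\Big). \tag{4}$$

*In particular, (2) holds whenever $B(\beta)\ge1/e$.*

As an illustration, take the worked example of [2], where $d=9$, $p=18$, $r=2$, $\ell=14$, $\alpha_r=0.75$ and $\sigma/\sigma_u=0.01$. The guarantee reported there is $0.744$, while (4) with $\beta=5$ gives $P_S\ge0.88$.

*Proof.* Condition on $\mathbf e$. Each of the $m$ variables $\mathbf w_j^T\mathbf y$ in (1) is then Gaussian with standard deviation at least $\alpha_r\sigma_u$, so its density is at most $\kappa/(2\alpha_r\sigma_u)$. It falls in $[-\sigma M,\sigma M]$ with probability at most $\kappa sM$. A union bound gives $1-P_S\le\kappa ms\,\mathrm E M$, and (4) follows from

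$$\mathrm EM\le\frac\beta2+k\,\mathrm E\big[|Z|\,\mathbf 1_{\{|Z|>\beta/2\}}\big]=\frac\beta2+k\kappa e^{-\beta^2/8}.$$

Now suppose $B(\beta)\ge1/e$, so that $g(\beta)>0$. Put $\lambda=\kappa m\beta s$ and $\mu=k(1-g(\beta))$. By (3) and $g\le e^{g-1}$ we have $B(\beta)\le e^{-\lambda-\mu}$, and hence $\lambda+\mu\le1$. Then (4) gives

$$1-P_S\le\frac{\lambda(1+\mu)}2\le\frac{\lambda+\mu}2\le1-e^{-\lambda-\mu}\le1-B(\beta).\qquad\blacksquare$$

The union bound says nothing when the noise is strong. The next result covers all noise levels.

**Theorem 2.** *For every $\beta>0$,*

$$P_S\ge g(\beta)^{k}\cdot2Q\Big(\frac{m\beta s}2\Big). \tag{5}$$

The main change from (2) is that $m=p-\ell$ multiplies the argument of $Q$ instead of appearing as an exponent. The proof uses two classical inequalities.

- *Šidák's inequality* [3]. Centered jointly Gaussian variables satisfy $\Pr\{\max_i|X_i|\le\tau\}\ge\prod_i\Pr\{|X_i|\le\tau\}$.
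- *The Prékopa–Leindler inequality* [4]. If nonnegative integrable functions on $\mathbb R^d$ satisfy $h(\frac1m\sum_j\mathbf z_j)\ge\prod_jf_j(\mathbf z_j)^{1/m}$ for all $\mathbf z_1,\dots,\mathbf z_m$, then $\int h\ge\prod_j(\int f_j)^{1/m}$.

The union bound is replaced by the following Gaussian form of a theorem of Bakaev and Polyanskii [5]. We include their argument, adapted to this setting.

**Lemma 1.** *Let $\mathbf z\sim N(0,\mathbf I)$, let $\mathbf b_1,\dots,\mathbf b_m$ be unit vectors, and let $\nu_1,\dots,\nu_m$ be real numbers. For $t>0$,*

$$\Pr\{|\mathbf b_j^T\mathbf z+\nu_j|>t\ \text{ for all }j\}\ge2Q(mt).$$

*Proof.* For $\varepsilon\in\{\pm1\}^m$ let $\mathbf v_\varepsilon=t\sum_j\varepsilon_j\mathbf b_j$. Partition the space into cells $C_\varepsilon$ according to which $\varepsilon$ maximizes

$$\|\mathbf z+\mathbf v_\varepsilon\|_2^2+2t\sum_j\varepsilon_j\nu_j,$$

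breaking ties in a fixed order. Flipping $\varepsilon_j$ changes this quantity by $4t^2-4t\varepsilon_j(\mathbf b_j^T(\mathbf z+\mathbf v_\varepsilon)+\nu_j)$. Hence every $\mathbf z'\in C_\varepsilon+\mathbf v_\varepsilon$ satisfies $\varepsilon_j(\mathbf b_j^T\mathbf z'+\nu_j)\ge t$ for all $j$.

The translated cells are therefore disjoint and, up to a null set, contained in our event. Writing $\phi$ for the standard Gaussian density, its probability is at least

$$\sum_\varepsilon\int_{C_\varepsilon}\phi(\mathbf z+\mathbf v_\varepsilon)\,d\mathbf z\ge\int h,\qquad\text{where } h(\mathbf z)=\min_\varepsilon\phi(\mathbf z+\mathbf v_\varepsilon).$$

Let $f_j(\mathbf z)=\min_\pm\phi(\mathbf z\pm mt\mathbf b_j)$, whose integral is $2Q(mt)$. The point $\frac1m\sum_j\mathbf z_j+\mathbf v_\varepsilon$ is the average of the points $\mathbf z_j+mt\varepsilon_j\mathbf b_j$. Since $\phi$ is log-concave, $h$ and the $f_j$ satisfy the Prékopa–Leindler hypothesis, and so $\int h\ge2Q(mt)$. $\blacksquare$

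*Proof of Theorem 2.* By Šidák's inequality and the tail bound $2Q(\tau)\le\kappa e^{-\tau^2/2}/\tau$, we have $\Pr\{M\le\beta/2\}\ge g(\beta)^k$. Fix $\mathbf e$ with $M\le\beta/2$. For $j\notin\Lambda$ write

$$\mathbf w_j^T\mathbf y=\sigma_u\|\mathbf P_\Lambda\mathbf w_j\|_2\,(\mathbf b_j^T\mathbf z+\nu_j),$$

where $\mathbf z=\mathbf u/\sigma_u$, $\mathbf b_j$ is the unit vector along $\mathbf P_\Lambda\mathbf w_j$, and $\nu_j$ is determined by $\mathbf e$. Lemma 1 with $t=\beta s/2$ shows that (1) has conditional probability at least $2Q(m\beta s/2)$. $\blacksquare$

**Corollary 1.** *The bound (2) holds if $B(\beta)\ge0.05$. It holds for every $\beta>0$ if $p-\ell\le4$.*

*Proof.* Put $t=\beta s$. By (5) it suffices to show that $2Q(mt/2)\ge[2Q(t)]^m$.

The function $2Q$ is log-concave, equals $1$ at $0$, and satisfies $2Q(2)>0.045>e^{-4\kappa}$. Hence $2Q(v)\ge e^{-2\kappa v}$ on $[0,2]$. If $B(\beta)\ge0.05$, then (3) gives $\kappa mt\le\ln20<4\kappa$. Thus $mt/2<2$, and

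$$2Q(mt/2)\ge e^{-\kappa mt}\ge[2Q(t)]^m.$$

If $m\le4$, the identity $2Q(v)=e^{-v^2/2}\,\mathrm Ee^{-v|Z|}$ and Jensen's inequality give

$$2Q(mt/2)=e^{-m^2t^2/8}\,\mathrm Ee^{-mt|Z|/2}\ge e^{-mt^2/2}\,\mathrm Ee^{-mt|Z|}\ge[2Q(t)]^m.\qquad\blacksquare$$

These proofs use the ROPP only at the true co-support. They remain valid with $\alpha_r$ replaced by $\alpha_r^\Lambda=\min_{j\notin\Lambda}\|\mathbf P_\Lambda\mathbf w_j\|_2$.

### B. Discussion on the ROPP

The proof in [2] uses the inequality

$$\Pr\{\min_j|X_j|>\tau\}\ge\prod_j\Pr\{|X_j|>\tau\} \tag{6}$$

for centered jointly Gaussian variables. A footnote derives it by substituting $-|X_j|$ for $|X_j|$ in Šidák's inequality, which that inequality does not permit. In fact (6) fails for the projections of a planar Gaussian vector onto many evenly spaced directions, as the computation in (9) below shows.

This alone does not refute (2). Nearly parallel directions tend to make the ROPP small at *other* co-supports, which lowers $B(\beta)$. We now show that a suitable dictionary avoids this loss. The first step is an auxiliary matrix.

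**Lemma 2.** *Let $k\ge m$ and $\delta>0$. There is a matrix $\mathbf A\in\mathbb R^{m\times k}$ with unit-norm rows such that, for all $\mathbf c\in\mathbb R^m$,*

$$\|\mathbf c\|_0+\|\mathbf A^T\mathbf c\|_0\le k+1\quad\Longrightarrow\quad\|\mathbf c\|_1\le(1+\delta)\|\mathbf c\|_\infty .$$

*Proof.* Set $n_{jj}=0$, and let the remaining $n_{ji}$, for $j\le m$ and $i\le k$, be distinct members of $\{1,2,4,\dots\}$. Obtain $\mathbf A$ by normalizing the rows of $(\theta^{n_{ji}})$, where $\theta>0$. The normalizing factors tend to $1$ as $\theta\to0$.

Fix a nonempty set $S$ of fewer than $m$ columns. An injection $\psi:S\to\{1,\dots,m\}$ is determined by the sum $\sum_{i\in S}n_{\psi(i),i}$. Indeed, the binary digits of this sum list the pairs $(\psi(i),i)$ with $\psi(i)\ne i$, and $\psi$ fixes the rest of $S$. So no power of $\theta$ occurs twice among the Leibniz expansions of all the minors $\det\mathbf A_{J,S}$ with $|J|=|S|$.

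Each of these minors is therefore asymptotic to $\pm\theta^{N_J}$, with distinct exponents $N_J$. Fix $\theta$ so small that, for every $S$, the minors are nonzero and any two differ in magnitude by a factor of at least $m/\delta$.

Now let $\mathbf c$ satisfy the hypothesis and have support $J$. We may assume $|J|\ge2$. Then $\mathbf A^T\mathbf c$ vanishes on some set $S$ of $|J|-1$ coordinates. By Cramer's rule, the numbers $|c_j|$, $j\in J$, are proportional to $|\det\mathbf A_{J\setminus\{j\},S}|$. All except the largest are thus at most $(\delta/m)\|\mathbf c\|_\infty$. $\blacksquare$

Let $\mathbf D\in\mathbb R^{m\times2}$ have arbitrary unit-norm rows $\mathbf b_j^T$. For $0<\eta<1$, define the dictionary

$$\Omega=\begin{pmatrix}\mathbf I_k&0\\ \sqrt{1-\eta^2}\,\mathbf A&\eta\mathbf D\end{pmatrix}. \tag{7}$$

It has unit-norm rows, with $p=k+m$ and $d=k+2$.

**Lemma 3.** *Let $0<\delta<1/3$ and take $\mathbf A$ from Lemma 2. For all sufficiently small $\eta$, any $k+1$ rows of (7) are linearly independent, and*

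$$(1-3\delta)\eta\le\alpha_2\le\eta .$$

*Proof.* We claim that for all small $\eta$,

$$\|\Omega^T\mathbf v\|_2\ge(1-3\delta)\,\eta\,\|\mathbf v\|_\infty\quad\text{whenever }\|\mathbf v\|_0\le k+1. \tag{8}$$

Writing $\mathbf v=(\mathbf h,\mathbf c)\in\mathbb R^k\times\mathbb R^m$, we have

$$\Omega^T\mathbf v=\big(\mathbf h+\sqrt{1-\eta^2}\,\mathbf A^T\mathbf c,\ \ \eta\,\mathbf D^T\mathbf c\big).$$

Suppose (8) fails along a sequence $\eta\to0$. Normalize the violating vectors to $\|\mathbf v\|_\infty=1$ and pass to a convergent subsequence. The limit $(\mathbf h,\mathbf c)$ has at most $k+1$ nonzero entries and satisfies $\mathbf h=-\mathbf A^T\mathbf c$ and $\|\mathbf D^T\mathbf c\|_2\le1-3\delta$.

The entries of $\mathbf A$ have magnitude at most $1$, so Lemma 2 gives

$$1=\|(\mathbf h,\mathbf c)\|_\infty\le\|\mathbf c\|_1\le(1+\delta)\|\mathbf c\|_\infty.$$

By the triangle inequality,

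$$\|\mathbf D^T\mathbf c\|_2\ge2\|\mathbf c\|_\infty-\|\mathbf c\|_1\ge\frac{1-\delta}{1+\delta}>1-3\delta .$$

This contradiction proves (8).

By (8), any $k+1$ rows are independent, so the sets of rank $k$ are exactly the sets of $k$ rows. The distance from a further row to the span of such a set equals $\|\Omega^T\mathbf v\|_2$ for some $(k+1)$-sparse $\mathbf v$ with an entry equal to $1$. This gives the lower bound on $\alpha_2$. The set of the first $k$ rows gives the upper bound. $\blacksquare$

### C. The Claimed Guarantee Revisited

**Theorem 3.** *Fix an integer $m\ge2$ and a number $t>0$, and let $\xi=mt/\pi$. There is a sequence of instances of the model, with $r=2$, $p-\ell=m$ and $d\to\infty$, together with values of $\beta$, such that*

$$\beta s=t,\qquad g(\beta)^{m+k}\to1,\qquad\limsup P_S\le\xi^{-2}e^{-\xi^2/2}.$$

*In particular, (2) is false in general.*

Before the proof, we explain the last assertion. In these instances $B(\beta)\to[2Q(t)]^m$. Take $m=1000$ and $t=4\pi/1000$, so that $\xi=4$. Then

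$$[2Q(t)]^m\ge(1-\kappa t)^m>4\cdot10^{-5},\qquad\text{while}\qquad\xi^{-2}e^{-\xi^2/2}=\frac{e^{-8}}{16}<2.1\cdot10^{-5}.$$

Thus (2) fails for all large $d$. If instead $t$ is fixed and $m$ grows, the claimed bound decays exponentially in $m$, while our upper bound decays exponentially in $m^2$. Their ratio is unbounded.

The same instances show that (5) has the right form. Its right-hand side tends to $2Q(\pi\xi/2)$. Letting $t$ grow, we see that the argument of $Q$ in (5) cannot be multiplied by any constant smaller than $2/\pi$.

*Proof.* For $k\ge\max\{m,4\}$, take the dictionary of Lemma 3 with $\delta=1/k$ and

$$\mathbf b_j=\big(\cos(\pi j/m),\ \sin(\pi j/m)\big)^T.$$

Then $\alpha_2/\eta\to1$ as $k\to\infty$. Set

$$\Lambda=\{1,\dots,k\},\qquad\rho=\sqrt{2\ln k},\qquad\beta=2\rho,\qquad\sigma=1,\qquad\sigma_u=\frac{\beta}{t\alpha_2}.$$

We have $\beta s=t$ and $1-g(\beta)=\kappa/(k\rho)$, so $g(\beta)^{m+k}\to1$.

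The signal is $\mathbf x=(0,\sigma_u\mathbf z)$ with $\mathbf z\sim N(0,\mathbf I_2)$. The algorithm stops after exactly $k$ rows, and all of them belong to $\hat\Lambda$. Success forces these to be the first $k$ rows, and therefore implies

$$\max_{i\le k}|e_i|\le\min_{j\le m}|\mathbf w_{k+j}^T\mathbf y|\le\eta\sigma_u\min_{j\le m}|\mathbf b_j^T\mathbf z|+\max_{j\le m}|\mathbf w_{k+j}^T\mathbf e| .$$

Fix $0<\epsilon<1/2$. The $e_i$ are independent and $kQ((1-\epsilon)\rho)\to\infty$, so the left-hand side exceeds $(1-\epsilon)\rho$ with probability tending to one. The last term involves only $m$ standard Gaussian variables, so it is below $\epsilon\rho$ with probability tending to one. Hence

$$P_S\le\Pr\Big\{\min_j|\mathbf b_j^T\mathbf z|\ge(1-2\epsilon)\frac{\rho}{\eta\sigma_u}\Big\}+o(1).$$

Since $\rho/(\eta\sigma_u)\to t/2$, letting $k\to\infty$ and then $\epsilon\to0$ gives

$$\limsup P_S\le\Pr\{\min_j|\mathbf b_j^T\mathbf z|\ge t/2\}.$$

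The lines orthogonal to the $\mathbf b_j$ cut the plane into sectors of angle $\pi/m$. The angle from $\mathbf z$ to the nearest line is $\pi U/(2m)$, where $U$ is uniform on $[0,1]$ and independent of $R=\|\mathbf z\|_2$. Thus

$$\min_j|\mathbf b_j^T\mathbf z|=R\sin\frac{\pi U}{2m}\le\frac{\pi RU}{2m}.$$

As $R$ has density $ve^{-v^2/2}$ on $v>0$, we conclude that

$$\Pr\{\min_j|\mathbf b_j^T\mathbf z|\ge t/2\}\le\Pr\{RU\ge\xi\}=\int_\xi^\infty(v-\xi)e^{-v^2/2}\,dv\le e^{-\xi^2/2}\int_0^\infty ve^{-\xi v}\,dv=\frac{e^{-\xi^2/2}}{\xi^2}. \tag{9}$$

This proves the theorem. $\blacksquare$

## IV. Relation to Existing Results

The closest work is [2], from which we take the setting, the algorithm, the ROPP and the success criterion (1). Its Theorem 1, which concerns a fixed signal, does not rely on (6) and is unaffected by our counterexample. The use of Šidák's inequality to control the noise, as in our Theorem 2, appears there and earlier in [6]. The argument of [2] fixes the signal first, and must then control its smallest nonzero analysis coefficient. We fix the noise first, so that its contribution outside the co-support is only a shift of a Gaussian mean. We know of no earlier correction of [2, Theorem 2].

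Bounding a minimum of dependent variables through their densities and a union bound is standard. See Gordon, Litvak, Schütt and Werner [7] for lower estimates on such minima without independence. The truncation bound on $\mathrm EM$ is also standard.

Lemma 1 is not new in substance. Bakaev and Polyanskii [5] proved that, for a given total width, a single centered plank covers the largest volume of a Euclidean ball. Integrating their result over concentric balls gives the lemma. Our proof is theirs, with the Brunn–Minkowski inequality replaced by its functional form. The maximization over signs goes back to Bang [8].

The failure of (6) was also known. It follows, for instance, from a three-variable example of van Handel, discussed by Kunisky [9]. The latter work proposes evenly spaced planar directions as the extremal configuration for Gaussian minima, and it contains the polar description that we use to obtain (9). Weighting matrix entries by distinct powers of two to separate matchings is a familiar device. What Lemmas 2 and 3 add is an embedding of the planar configuration in a dictionary with asymptotically no loss in the ROPP constant. This turns a gap in the proof into a counterexample to the theorem.

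## V. Conclusions

The guarantee (2) does not hold in full generality. It has an elementary proof when it promises success with probability at least $1/e$, it remains true down to $0.05$, and (5) replaces it for all parameters. Our counterexample is asymptotic and concerns small probabilities. The qualitative conclusion of [2] stands, since both (4) and (5) improve as the co-sparsity or the ROPP constant grows. We leave two questions open.

1. What is the smallest $B^*$ such that (2) holds whenever $B(\beta)>B^*$? We have shown that $4\cdot10^{-5}\le B^*\le0.05$.
2. What is the smallest constant by which the argument of $Q$ in (5) may be multiplied? It lies between $2/\pi$ and $1$.
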